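# How to Analyze the Sequential Equilibrium Mechanism by Cancelling Cycles

Claude

*Autonomous unpublished manuscript*

*Highsmith (2026) matches arriving agents to objects by solving, in every period, a market with token money and random prices. The main theorem of that paper says that this Sequential Equilibrium Mechanism is greedy, equal-type envy-free, strategyproof with one arrival per period, and asymptotically efficient for a suitable selection of equilibria. We give a short proof that uses no fixed point theorem and no set-valued integration theory. When all objects share one price shock, cancelling cycles removes the theorem's regularity assumption and gives the convergence rate $n^{-1/2}$. Under random tie-breaking, the efficiency claim is false as printed. We prove it under the hypotheses that the original argument uses: separated prices and regular continuation markets.* (JEL C78, D47, D71)

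## 1 Introduction

Shelter beds, hospital rooms and foster placements are often assigned at the moment they are requested. A newcomer may be indifferent among several options, yet the one she receives determines what is left for later arrivals. Highsmith (2026) settles such choices with prices. In each period, the Sequential Equilibrium Mechanism (SEM) solves a market made of the current arrivals, the expected future arrivals and the remaining stock. Agents pay in tokens, earlier agents hold more of them, and prices carry a random shock.

The main result of that paper, Theorem 5, says that SEM is greedy, equal-type envy-free and, with one arrival per period, strategyproof. It also says that some selection of SEM is asymptotically efficient in two cases. In case (i), all objects share one shock and the market satisfies a regularity condition. In case (ii), further shocks break ties, the market is regular, and prices are far enough apart.

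The difficulty is that sampling error perturbs each period's market. One must know that the perturbed market has an equilibrium near the original plan. The original proof assumes this through regularity. With a common shock it is always true, for a simple reason. Let $p$ and $q$ be equilibrium prices before and after the perturbation, and move as few agents as possible from old objects to new ones. Label an object $x$ with $p_x$ if its price fell, and with $-q_x$ otherwise. No move lowers the label. Around a cycle of moves the label is therefore constant, and this forces every mover to be as happy staying put. Hence there is no cycle, and the mass of movers is at most the number of objects times the size of the perturbation.

The other steps are elementary too. Equilibria are found by minimizing the sum of prices, and the error from drawing the lotteries is less than one unit per object. Appendix A contains the entire proof.

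We prove the first three properties and case (i) at full strength, the latter with no regularity assumption. Case (ii) needs a correction. The original argument uses a stronger price condition than the printed one, and it applies regularity at the supplies left in later periods. We prove case (ii) under these hypotheses, and two examples show that neither can be replaced by its printed form. We also show that the printed form of regularity suffices when the price of each sold-out object is far from every other price.

### Literature Contribution

**Pseudomarkets.** Allocation by token money goes back to Hylland and Zeckhauser (1979). Nguyen, Teytelboym, and Vardi (2025) use random budgets and prove existence and welfare theorems for strict preferences. They also relate their equilibria to the eating mechanisms of Bogomolnaia and Moulin (2001). A common price shock is a random budget. Our existence argument is the familiar one for substitutes, in the tradition of Kelso and Crawford (1982).

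**Online Matching.** The closest work is Highsmith (2026), whose proof is the only one we know. We take from it the model, the mechanism, the spacing of budgets, the use of supporting prices and the induction over periods. Nguyen, Teytelboym, and Vardi (2023) study an earlier online pseudomarket, which learns one price vector from a sample.

**Large Markets.** Azevedo and Leshno (2016) establish continuity of market-clearing cutoffs when the stable matching is unique. Our Lemma B.1 is a version of the rural hospitals argument used in that literature. Cancelling cycles is standard in network flows (Ahuja, Magnanti, and Orlin 1993), and trading cycles characterize ordinal inefficiency (Bogomolnaia and Moulin 2001; Katta and Sethuraman 2006). We have not seen elsewhere the label above or the resulting bound, Lemma 3.

Section 2 sets out the model, Section 3 states three lemmas on large markets, and Section 4 states the theorem. Section 5 examines the hypotheses of case (ii), and Section 6 concludes.

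## 2 Preliminaries

1. **Objects.** The set $X$ is finite, and each object $x$ has a positive integer supply $S_x$. There are $T$ periods and a null object $o\in X$ with $S_o>T$.
2. **Agents.** The set $I$ of types is finite. Type $i$ has a complete, transitive preference $\succeq_i$ over $X$ and an arrival period $t_i$.
3. **Arrivals.** Type $i$ has mass $f_i\ge0$, and the masses of each period sum to one. In the $n$-th replica, supply is $nS$ and $n$ agents arrive in each period. Their types are drawn independently from that period's masses.
4. **Allocations.** An allocation $a$ gives each type a lottery $a_i$ over $X$. It is feasible if $\sum_i f_ia_i\le S$.
5. **Stochastic Dominance.** We write $a_i'\succeq_i a_i$ if $a_i'$ puts at least as much probability as $a_i$ on every set $\{y:y\succeq_i x\}$. We write $a_i'\succ_i a_i$ if, in addition, one of these inequalities is strict.

A feasible allocation is *ordinally efficient* if no feasible allocation dominates it for every type and strictly for some type of positive mass.

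### 2.1 The Online Matching Problem

A mechanism gives each agent a lottery on arrival and draws it in the same period. It is:

- *greedy* if, whenever an agent's lottery contains $x$, every object she strictly prefers to $x$ is out of stock by the end of her period;
- *equal-type envy-free* if no agent strictly prefers the lottery of an agent from the same or a later period;
- *strategyproof* if no agent obtains a strictly dominating lottery by misreporting her preference;
- *asymptotically efficient* if there is an ordinally efficient allocation $a^*$ such that the largest $\ell_\infty$ distance between an agent's lottery and the lottery $a_i^*$ of her type tends to zero in probability as $n\to\infty$.

## 3 The Large Market Problem

### 3.1 Price Equilibria

A *$(t)$-market* $\mu=(m,s)$ gives masses $m_i\ge0$ to the types with $t_i\ge t$, summing to one in each period. Its supply $s\ge0$ satisfies $s_o>T-t+1$. We set $\|\mu-\mu'\|=\|m-m'\|_1+\|s-s'\|_1$. The initial market is $\nu^1=(f,S)$.

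A price vector satisfies $p\ge0$ and $p_o=0$, since the null object cannot sell out. Agents face the random prices $p+\xi$, and type $i$ has budget $b_i=b^{t_i}$. Throughout, we keep the original conditions on shocks and budgets.

**Assumption 1.** Each $\xi_x$ is atomless and lies in $[\underline\xi,\bar\xi]$. The budgets satisfy
$$b^T>\bar\xi\qquad\text{and}\qquad b^t-b^{t+1}>\bar\xi-\underline\xi\quad(t<T).\tag{1}$$

At realized prices $r$, object $x$ is affordable to $i$ if $r_x\le b_i$. The null object is always affordable. The demand set $D_i(r)$ consists of the cheapest of $i$'s favorite affordable objects. Lottery demand $L_i(p)$ is the set of distributions of a random object that lies in $D_i(p+\xi)$ almost surely. It is the polytope
$$L_i(p)=\sum_{\emptyset\ne D\subseteq X}\Pr\big(D_i(p+\xi)=D\big)\,\Delta(D),$$
where $\Delta(D)$ is the set of lotteries on $D$. As $\xi$ is atomless, this agrees with the original definition by an Aumann integral.

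**Definition 1.** A pair $(p,a)$ is an *equilibrium* of $(m,s)$ if $a_i\in L_i(p)$ for all $i$ and $\sum_i m_ia_i\le s$, with equality for every object of positive price.

The efficiency results concern two kinds of shock.

- **No Tie-Breaking (NTB).** $\xi_x=c$ for all $x$, for one random variable $c$.
- **Random Tie-Breaking (RTB).** $\xi_x=c+\zeta_x$, where the $\zeta_x$ are independent, atomless and lie in $[-z,z]$.

### 3.2 Existence

**Lemma 1.** *Every market has an equilibrium, with prices bounded by a constant that does not depend on the market. A limit of equilibria of converging markets is an equilibrium of the limit market. Under RTB, each $L_i$ is a continuous function.*

### 3.3 Efficiency and Stability

Call $x$ *dear* at $p$ if $p_x\ge b^T-\bar\xi$. A dear object has a positive price, and only a dear object can ever be unaffordable. Under RTB, call $p$ *separated* if $|p_x-p_y|>2z$ whenever $x$ is dear and $y\ne x$.

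**Lemma 2.** *Let $(p,a)$ be an equilibrium. Under NTB, or under RTB with $p$ separated, $a$ is ordinally efficient in its market.*

For an allocation $a$ and a market $\mu=(m,s)$, define
$$\rho(a,\mu)=\inf\Big\{\sum_i m_i\|a_i'-a_i\|_\infty:\ a'\text{ is an equilibrium allocation of }\mu\Big\}.$$

**Lemma 3.** *Under NTB, if $a$ is an equilibrium allocation of a $(t)$-market $\mu$, then every $(t)$-market $\mu'$ satisfies $\rho(a,\mu')\le|X|\,\|\mu-\mu'\|$.*

## 4 The Online Matching Problem

### 4.1 The Sequential Equilibrium Mechanism

We use the following form of the Birkhoff–von Neumann theorem (Budish, Che, Kojima, and Milgrom 2013, Theorem 1).

**Rounding.** *Given lotteries for finitely many agents, there is a random assignment with these marginals in which the number of units used of each object always equals its expectation rounded up or down.*

The dependent rounding of Gandhi et al. (2006), which the original proof uses, is one such draw.

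*Algorithm: Sequential Equilibrium Mechanism.* In each period $t$:

1. Form the $(t)$-market $\mu^t=(m^t,s^t)$. Its masses are the observed frequencies for period $t$ and $f$ for later periods. Its supply is the remaining stock divided by $n$.
2. Select an equilibrium $(p^t,a^t)$ of $\mu^t$, and give each arriving agent the lottery of her type.
3. Draw these lotteries by rounding. The draw is feasible because the stock is integral.

Fix an equilibrium $(p^*,a^*)$ of $\nu^1$. Its *continuation markets* are the $(t)$-markets
$$\nu^t=(f,S^t),\qquad S^t=S-\sum_{i:\,t_i<t}f_ia_i^*.$$
Subtracting earlier consumption from both sides of the clearing condition shows that $(p^*,a^*)$ is an equilibrium of every $\nu^t$. The *tracking selection* picks, in each period, an equilibrium with
$$e_t:=\sum_i m_i^t\|a_i^t-a_i^*\|_\infty\le\rho(a^*,\mu^t)+\frac1n.\tag{2}$$

**Definition 2.** A $(t)$-market is *regular* if, on a neighborhood of it, the equilibrium price vectors are exactly the values of finitely many continuous functions of the market. It is *$\ell$-regular* if the same holds for equilibrium allocations.

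**Theorem 1.** *Under Assumption 1, every selection of SEM is greedy, equal-type envy-free and, when $n=1$, strategyproof. Moreover:*

*(i) Under NTB, the tracking selection is asymptotically efficient. Its lotteries are within $O_P(n^{-1/2})$ of $a^*$.*

*(ii) Under RTB, the tracking selection is asymptotically efficient if $p^*$ is separated and each $\nu^t$ is regular or $\ell$-regular.*

The restriction of strategyproofness to one arrival per period is also made in the original paper.

One may prefer a benchmark that is efficient for the realized population. The market formed from all realized frequencies and the supply $S$ converges in probability to $\nu^1$. It has equilibrium allocations converging to $a^*$, by Lemma 3 under NTB, or by regularity of $\nu^1$ under RTB. Separation is an open condition, so by Lemma 2 these allocations are efficient with probability tending to one. They can thus replace $a^*$ as the benchmark.

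### 4.2 Comparison to the Existing Proof

The original proof obtains existence from three theorems on set-valued maps and integrals, together with Kakutani's theorem. It uses Strassen's theorem for efficiency. For convergence it uses the Glivenko–Cantelli theorem, negative correlation of dependent rounding, and Chebyshev's inequality. Here these steps become a minimization, a comparison of quantiles, and the single recursion (4).

The original proof also applies $\ell$-regularity at the continuation markets, although the definition imposes it only at the initial supply. If that stronger assumption is granted, Lemma 3 can be deleted from our proof. With Lemma 3, case (i) needs neither version of it.

## 5 Extensions

This section is not needed for Theorem 1. Highsmith (2026) prints two hypotheses for case (ii):

- **(R)** For every $t$, the $(t)$-market with masses $f$ and the *initial* supply $S$ is regular.
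- **(P)** Any two objects with *positive* prices have prices more than $2z$ apart.

The supporting Lemma A.2 of that paper assumes instead that *all* pairs of prices are more than $2z$ apart. That condition implies separation. So does (P) when $b^T>\bar\xi+2z$.

Conditions (R) and (P) alone are not enough. In Example 1 of Appendix B, both hold and the continuation markets are regular, but $p^*$ is not separated. In Example 2, both hold and $p^*$ is separated, but a continuation market is not regular. In both examples, no selection of equilibria makes SEM asymptotically efficient.

However, (R) does suffice under the condition of Lemma A.2, and under a weaker one.

**Proposition 1.** *Under Assumption 1 and RTB, suppose that $\nu^1$ is regular. Suppose also that the price $p_x^*$ of each object sold out under $a^*$ is more than $2z$ from every other price. Then the tracking selection is asymptotically efficient.*

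## 6 Conclusion

With a common price shock, equilibrium allocations can always follow a small change in the market, and asymptotic efficiency follows from the law of large numbers. Random tie-breaking can destroy this stability, which is why case (ii) needs further hypotheses.

## A Proof Appendix

### Proof of Lemma 1

**Claim 1: Limits.** Almost surely no coordinate of $p+\xi$ equals $b_i$. A small change in prices then preserves the affordable set and every strict price comparison, so $D_i(r)\subseteq D_i(p+\xi)$ for all $r$ near $p+\xi$.

Suppose random prices $r^k$ converge to $p+\xi$ almost surely. An object chosen from $D_i(r^k)$ then lies in $D_i(p+\xi)$ with probability tending to one, so its distribution approaches the closed set $L_i(p)$. The clearing conditions also pass to limits, because a positive limit price is eventually positive. Thus limits of equilibria are equilibria.

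If price ties have probability zero at every $p$, as under RTB, then $L_i$ is single-valued and hence continuous.

**Claim 2: Existence.** First suppose that ties have probability zero at every $p$. The set of prices at which demand is at most supply is closed. It is nonempty, since high prices send everyone to $o$. Choose $p$ in this set to minimize $\sum_xp_x$.

Suppose some $x$ has $p_x>0$ and is not sold out. Lower $p_x$ slightly. Demand for $x$ stays below its supply, and any agent who changes her choice switches to $x$. This contradicts minimality, so $p$ is an equilibrium price.

In general, apply this to the shock $\xi-\eta/k$, where $\eta$ is uniform on $[0,1]^X$ and independent of $\xi$. Nobody can afford an object priced at $K=b^1-\underline\xi+2$, so the minimizers satisfy $\sum_xp_x\le K|X|$. Let $k\to\infty$ along a subsequence on which prices and allocations converge, and apply Claim 1. ∎

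### Proof of Lemma 2

Under NTB, put $v=p$. Under RTB, put $v_x=p_x$ for dear objects and $v_x=0$ for the others. We claim that
$$a_{ix}>0\text{ and }y\succeq_i x\quad\Longrightarrow\quad v_y\ge v_x,\text{ strictly if }y\succ_i x.\tag{3}$$

Take a shock at which $i$ demands $x$. Then $p_y+\xi_y\ge p_x+\xi_x$. If $y\succ_i x$, then $y$ is unaffordable, so this inequality is strict and $y$ is dear. This proves (3) under NTB, and under RTB when $x$ is not dear. If $x$ is dear and $y\ne x$, then $p_y\ge p_x-2z$, and separation gives $p_y>p_x$. Hence $y$ is dear and $v_y>v_x$.

Now suppose that a feasible $a'$ dominates $a$. List the objects in $i$'s order of preference, and draw $x$ from $a_i$ and $y$ from $a_i'$ at the same uniform quantile. Then $y\succeq_i x$ almost surely, and $y\succ_i x$ with positive probability if $a_i'\succ_i a_i$. By (3),
$$v\cdot s\ \ge\ \sum_i m_i\,v\cdot a_i'\ >\ \sum_i m_i\,v\cdot a_i\ =\ v\cdot s.$$
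The equality holds because objects with $v_x>0$ are sold out. This is a contradiction. ∎

### Proof of Lemma 3

Write $\mu=(m,s)$, $\mu'=(m',s')$ and $\delta=\|\mu-\mu'\|$. Let $(p,a)$ be an equilibrium of $\mu$, and let $q$ be an equilibrium price of $\mu'$.

Add to each market a dummy type that has budget $b^T$ and is indifferent among all objects. Its mass is total supply minus the total mass of agents, so the two dummy masses differ by at most $\delta$. The dummy demands exactly the objects of price zero. Equilibrium now means that demand equals supply for every object.

Take the population $m'$. Give each agent of type $i$ a shock $c$ and an *old object* in $D_i(p+\xi)$, so that her old object has distribution $a_i$. Sort the agents into finitely many groups by type, old object and the set $D_i(q+\xi)$.

A *reassignment* divides each group among the objects of its set $D_i(q+\xi)$ so that total use is $s'$. Reassignments exist because $q$ is an equilibrium price. They form a polytope, and each yields an equilibrium allocation $a'$ of $\mu'$. Choose one that minimizes the mass of *movers*, the agents who do not keep their old object. Draw an arc $x\to y$ if a positive mass moves from $x$ to $y\ne x$.

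**Claim 1: There is no directed cycle.** Label each object $u$ by
$$\varphi_u=\begin{cases}p_u&\text{if }p_u>q_u,\\-q_u&\text{otherwise,}\end{cases}\qquad\text{so that}\quad-q_u\le\varphi_u\le p_u.$$
Consider an agent who moves from $x$ to $y$, and put $\beta=b_i-c$. Then $p_x\le\beta$ and $q_y\le\beta$. There are three cases.

1. If $y\succ_i x$, then $p_y>\beta\ge q_y$. Hence $\varphi_y=p_y>p_x\ge\varphi_x$.
2. If $x\succ_i y$, then $q_x>\beta\ge p_x$. Hence $\varphi_x=-q_x<-q_y\le\varphi_y$.
3. If $x\sim_i y$, then $p_y\ge p_x$ and $q_y\le q_x$, since she buys a cheapest favorite. The label is nondecreasing in $p_u$ and nonincreasing in $q_u$, so $\varphi_y\ge\varphi_x$.

On a cycle, $\varphi$ must be constant, so every move is of the third kind. Then $q$ never increases along the cycle, so it is constant too. Each mover on the cycle therefore also demands her old object at $q$. Return the same small mass along every arc of the cycle. Total use is unchanged and fewer agents move, a contradiction.

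**Claim 2: The movers have mass at most $|X|\delta$.** The vector of net outflows from the objects is
$$\sum_i m_i'a_i-s'=\sum_i(m_i'-m_i)a_i+(s-s').$$
Its coordinates sum to zero and its $\ell_1$ norm is at most $2\delta$. So the net outflow from any set of objects is at most $\delta$.

By Claim 1, we can number the objects so that every arc points forward. Nobody enters the first $k$ objects from outside, so the mass leaving them is at most $\delta$. Every mover leaves the first $k$ objects for some $k$, which proves the claim.

Finally, $m_i'\|a_i'-a_i\|_\infty$ is at most the mass of movers of type $i$. Summing over $i$ proves the Lemma. ∎

### Proof of Theorem 1

**Claim 1: SEM is greedy.** Suppose an agent of type $i$ arrives at $t$, with $a^t_{ix}>0$ and $y\succ_i x$. At some shock she cannot afford $y$, so $p_y^t>b^t-\bar\xi>0$. Thus $y$ is sold out in $\mu^t$, and by (1) no later type can ever afford it. The lotteries of period $t$ therefore use the whole stock of $y$ in expectation. A feasible draw never uses more, so it uses all of it.

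**Claim 2: SEM is equal-type envy-free.** Two agents of the same period have the same prices and budget. At every shock each can afford the other's choice, so each agent's lottery weakly dominates the other's for her. By Claim 1, an agent also weakly prefers every object in her lottery to every object left after her period. So she does not envy later agents.

**Claim 3: SEM is strategyproof when $n=1$.** Suppose a truthful agent's lottery contains $x$, while some $y\succ_i x$ is in stock. By Claim 1, she receives $y$ with certainty, which is absurd. So she receives a favorite object in stock, and no report can do better.

**Claim 4: In cases (i) and (ii), $\rho(a^*,\mu)\to0$ as $\mu\to\nu^t$, for every $t$.** In case (i), this is Lemma 3. In case (ii), if $\nu^t$ is $\ell$-regular, use a continuous function through $a^*$. If $\nu^t$ is regular, use a continuous function through $p^*$ and the continuity of each $L_i$.

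**Claim 5: The tracking selection is asymptotically efficient.** Put $\delta_t=\|\mu^t-\nu^t\|$ and $\sigma_t=\sum_{i:\,t_i=t}|m_i^t-f_i|$. Then $\delta_t=\sigma_t+\|s^t-S^t\|_1$, and the binomial variance gives $E[\sigma_t]\le\sqrt{|I|/n}$.

In period $t$, the expected use of objects per capita is within $|X|e_t+\sigma_t$ of $\sum_{i:\,t_i=t}f_ia_i^*$ in the $\ell_1$ norm. Rounding adds at most $|X|/n$. Hence
$$\delta_1=\sigma_1,\qquad\delta_{t+1}\le\delta_t+|X|\Big(e_t+\frac1n\Big)+\sigma_{t+1}.\tag{4}$$

By (2) and Claim 4, $\delta_t\to0$ in probability implies $e_t\to0$ in probability. By (4) and induction, both hold for every $t$. Only types with $f_i>0$ arrive, and for them $m_i^{t_i}\to f_i$ in probability. So their lotteries converge in probability to $a_i^*$. The allocation $a^*$ is ordinally efficient by Lemma 2.

In case (i), Lemma 3 gives $e_t\le|X|\delta_t+1/n$, and the same induction gives the rate $O_P(n^{-1/2})$. ∎

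## B Random Tie-Breaking Appendix

This appendix supports Section 5 only, and RTB holds throughout. An agent is a type of positive mass together with a shock. We ignore events of probability zero.

**Lemma B.1.** *Let $p$ and $q$ be equilibrium prices of one market, and let $B=\{x:q_x>p_x\}$. Then $B$ is sold out at $p$, and an agent chooses from $B$ at $p$ if and only if she does so at $q$.*

*Proof.* Suppose she chooses $y\in B$ at $q$ and $x\notin B$ at $p$. Each object is affordable when the other is chosen, so she is indifferent between them. Then
$$p_x+\xi_x\le p_y+\xi_y<q_y+\xi_y\le q_x+\xi_x\le p_x+\xi_x,$$
which is impossible. So everyone who chooses from $B$ at $q$ does so at $p$. These agents exhaust $B$, since its prices at $q$ are positive. No other agent can then choose from $B$ at $p$. ∎

### Proof of Proposition 1

Dear objects are sold out, so $p^*$ is separated. We show that every equilibrium price $q$ of $\nu^t$ induces the same choices as $p^*$. By Lemma 1 and compactness, this gives the conclusion of Claim 4, and Claim 5 then applies.

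Let $R=\{x:S_x^t>0\}$. In $\nu^t$, only objects in $R$ are chosen at $p^*$ or at $q$.

**Step 1: $q\le p^*$ on $R$.** Let $B=\{x:q_x>p_x^*\}$, and suppose that $B\cap R$ is nonempty. Take $x\in B\cap R$ with the least $p_x^*$. By Lemma B.1, $x$ is sold out under $a^*$, so its price is more than $2z$ from all others.

Raise $p_x^*$ by a small $\epsilon$. Since $\nu^1$ has finitely many equilibrium prices, a positive mass of agents in $\nu^1$ must change their choice. The rise reverses no comparison of realized prices. So these agents chose $x$ and can no longer afford it.

Someone from period $t$ or later buys $x$, so $p_x^*\le b^t-\underline\xi$. By (1), earlier agents can still afford $x$ after the rise. The agents who change therefore belong to $\nu^t$. For small $\epsilon$, they cannot afford $x$ at $q$. Nor can they afford any other $y\in B\cap R$, since $q_y>p_y^*>p_x^*+2z+\epsilon$. They leave $B$, contradicting Lemma B.1.

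**Step 2: No choice changes.** Suppose an agent chooses $x$ at $p^*$ and $y\ne x$ at $q$. By Step 1, she can afford $x$ at $q$. Hence $y\succeq_i x$, and so $p_y^*\ge p_x^*-2z$.

If $p_x^*>0$, the price condition gives $p_y^*>p_x^*$. If $p_x^*=0$, then again $p_y^*>p_x^*$. Otherwise both objects would have price zero at both vectors, and she would choose between them in the same way.

Thus every change raises the value at $p^*$ of the chosen object. But the choices at $p^*$ already have the largest feasible total value, $p^*\cdot S^t$. So no choice changes. ∎

### Example 1: A Cheap Object That Is Rationed

Let $X=\{x,o\}$, $S_x=1$ and $T=2$. Let $c,\zeta_x,\zeta_o$ be independent and uniform on $[-1,1]$, so $z=1$. Take $b^1=8$ and $b^2=3$. In each period, half the mass has $x\succ o$. The other half has $x\sim o$ in period 1 and $o\succ x$ in period 2.

Let $G$ be the distribution function of $c+\zeta_x$. For $p_x\le6$, demand for $x$ is
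$$\tfrac12+\tfrac12G(-p_x)+\tfrac12G(3-p_x).$$
This decreases strictly on $[0,5]$ and equals one at $p_x^*=3/2$. Beyond $5$, demand is at most $1/2$. So the equilibrium is unique and continuous near $\nu^1$.

The same holds near $\nu^2$, where supply is $31/64$ and demand is $G(3-p_x)/2$. With the initial supply, the period-2 market has a surplus, and zero is its only equilibrium price locally. Thus (R) and (P) hold, and both continuation markets are regular.

The types with $x\succ o$ have total mass one, so every ordinally efficient allocation gives them all of $x$. Yet every selection of SEM gives $x$ to the indifferent type with probability converging to $G(-3/2)=1/32$.

### Example 2: Free Objects That Sell Out

Let $X=\{x,y,o\}$, $S_x=S_y=1$ and $T=3$. Let $c,\zeta_x,\zeta_o$ be uniform on $[-1,1]$ and $\zeta_y$ uniform on $[-2,2]$, all independent. Take any budgets satisfying (1).

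| Period | Preferences and masses | Use of $(x,y)$ at zero prices |
|---|---|---|
| 1 | $x\sim y\sim o$ ($1$) | $(7/24,\ 5/12)$ |
| 2 | $x\succ o\succ y$ ($13/24$); $y\succ o\succ x$ ($1/12$); $o\succ x\succ y$ ($3/8$) | $(13/24,\ 1/12)$ |
| 3 | $y\succ x\succ o$ ($1/3$); $x\sim y\succ o$ ($1/3$); $o\succ x\succ y$ ($1/3$) | $(1/6,\ 1/2)$ |

Call the first two types of period 3 *selective* and *flexible*. The vector $p^*=0$ is an equilibrium price. It is separated and satisfies (P). Everyone receives a favorite object, so the same must hold in every ordinally efficient allocation.

**Condition (R) holds.** In a market near $\nu^1$, let $p$ be an equilibrium price near zero and let $q$ be any equilibrium price. Suppose $B=\{u:q_u>p_u\}$ is nonempty. With positive probability, a period-1 agent sees three nearly equal prices at $p$, chooses from $B$, and leaves $B$ at $q$. This contradicts Lemma B.1, so $q\le p$.

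Hence zero is the only equilibrium price of $\nu^1$. When supplies are positive, equilibrium prices are uniformly bounded. By Lemma 1, all equilibrium prices of nearby markets are near zero. They are therefore unique and continuous.

For $t=2,3$ with the initial supply, nothing sells out at zero prices. By Lemma B.1, zero is locally the only equilibrium price.

**Efficiency fails.** Period 1 uses the amounts in the table, up to rounding. By greediness, all period-2 agents receive their favorites with probability tending to one. So $\mu^3\to\nu^3$ in probability.

By the central limit theorem, the selective and flexible agents outnumber the remaining units of $x$ and $y$ with probability tending to $1/2$. On this event one of them receives $o$, so $x$ is sometimes unaffordable and $p_x^3>b^3-2$.

Consider any equilibrium price $q$ of $\nu^3$ with $q_x\ge b^3-2$. If the selective type received $y$ surely, then $q_y\le b^3-3\le q_x-1$. The flexible type would choose $y$ with probability at least $\Pr(\zeta_y<\zeta_x+1)=3/4$. Demand for $y$ would be at least $1/3+1/4$, which exceeds the supply $1/2$.

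So the selective type misses $y$ with positive probability in every such equilibrium. By Lemma 1 and compactness, there is a $\kappa>0$ such that, with limiting probability at least $1/2$, her lottery under SEM puts at most $1-\kappa$ on $y$. Hence no selection of equilibria is asymptotically efficient.
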